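# On the Life Span of the KL Divergence for Langevin Annealing with a Superquadratic Time Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $q_t$ be the density of the diffusion $\mathrm dX_t=\nabla\log p_t(X_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t$. Habring justified the formula for $\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(q_t|p_t)$ for Lipschitz, dissipative drifts when the time derivative of the potential grows at most quadratically. We determine how much growth can be allowed without global conditions on the drift. Suppose that $-\partial_t\log p_t(x)\le h(|x|)$ with $h$ nondecreasing, superquadratic and polynomially bounded. For locally regular paths and suitable sub-Gaussian initial laws, the divergence is finite and the formula holds almost everywhere before the time
$$T_h=\liminf_{R\to\infty}\int_R^{\exp(R^2)}\frac{\mathrm dr}{\sqrt{h(r)}}.$$
This time is optimal in every dimension: if $T_h<\infty$, there is a non-explosive example, started in equilibrium, whose divergence is infinite at every $t>T_h$. The critical growth is the infinite product $c\,(r\log r\log\log r\cdots)^2$, for which $T_h=c^{-1/2}$. If the growth bound is two-sided and $p_t$ stays within a factor $e^{\pm\varepsilon}$ of the standard Gaussian, $0<\varepsilon\le1$, the worst-case life span is $\varepsilon^{-3/2}T_h$ up to absolute constants.

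**Keywords:** Langevin annealing, Kullback–Leibler divergence, finite-time blow-up, Brownian ratchets.

## 1 Introduction

Given strictly positive probability densities $p_t=e^{-V_t}$, $t\ge0$, on $\mathbb R^d$, we study the stochastic differential equation
$$\mathrm dX_t=\nabla\log p_t(X_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t.\tag{1}$$
We write $\gamma$ for the standard Gaussian density. Throughout, $h:[0,\infty)\to(0,\infty)$ is nondecreasing, grows at most polynomially, and satisfies $h(r)/r^2\to\infty$ as $r\to\infty$.

**Assumption 1.**

- *Local regularity:* $V\in C^1([0,\infty)\times\mathbb R^d)$, and $\nabla V$ is Lipschitz in $x$ on compact subsets of $[0,\infty)\times\mathbb R^d$.
- *One-sided growth bound:* $\partial_tV_t(x)\le h(|x|)$ for all $t$ and $x$.
- *Initial law:* $X_0$ has a density $q_0$ such that, for some $a,M>0$,
$$\int q_0\,e^{a|x|^2}\,\mathrm dx<\infty,\qquad q_0\le e^{M(1+|x|^2)}p_0 .$$

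The last item holds, for example, if $q_0=p_0=\gamma$. Equation (1) has a unique strong solution up to an explosion time, from which on we put $|X_t|=\infty$.

We use the following facts from linear parabolic theory ([13, Chapters III and IV], [1, Chapter 6]). Let $B$ be a ball with $\int_Bq_0>0$. Kill $X$ when it leaves $B$, and also at a bounded measurable rate $K(t,x)\ge0$. The density $\tilde q$ of the surviving mass solves
$$\partial_t\tilde q=\nabla\cdot\Big(p\,\nabla\frac{\tilde q}{p}\Big)-K\tilde q\ \text{ in }B,\qquad \tilde q|_{\partial B}=0,\qquad\tilde q_0=q_0|_B.\tag{2}$$
This is the heat equation with bounded lower-order coefficients and bounded initial data. Hence, on any finite interval $[0,T]$, the solution is bounded, belongs to $C([0,T];L^2(B))$, and is positive in $B$ for $t>0$. Moreover, $\partial_t\tilde q,\nabla\tilde q,\nabla^2\tilde q\in L^s((t_0,T)\times B)$ for all $t_0>0$ and $s<\infty$.

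Taking $K=0$ and $B\uparrow\mathbb R^d$ gives the density $q_t$ of $X_t$ before explosion. It has the same local regularity, solves $\partial_tq=\nabla\cdot(p\nabla(q/p))$, and satisfies $q_t\to q_0$ in $L^1$ as $t\downarrow0$.

## 2 Main results

The convergence analyses in [16, 2] build on the identity
$$\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(q_t|p_t)=-\int q_t\Big|\nabla\log\frac{q_t}{p_t}\Big|^2\mathrm dx-\int q_t\,\partial_t\log p_t\,\mathrm dx .\tag{3}$$
Habring [6] and Habring and Zach [7, Lemma 4.2] derive it when $\nabla V_t$ is uniformly Lipschitz and dissipative and $|\partial_tV_t|\le c(1+|x|^2)$. (In [6] two of these conditions are printed for $p_t$. We read them for $\log p_t$, as in [7].)

Krylov and Röckner [12] obtain non-explosion and sub-Gaussian tails for nonnegative potentials from $\partial_tV\le CV$ together with a condition involving $\Delta V$; see also [14]. Xin, Zhan and Zhang [17, Theorem 3.1] bound the derivative of Rényi divergences under a log-Sobolev inequality and exponential integrability of $\partial_tV_t$, assuming that the formal computation is legitimate. For nearly Gaussian targets, none of these conditions follows from a superquadratic bound on $\partial_tV$.

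We show that under such a bound the range of validity of (3) is governed by
$$T_h=\liminf_{R\to\infty}\int_R^{\exp(R^2)}\frac{\mathrm dr}{\sqrt{h(r)}}\in[0,\infty].\tag{4}$$
Heuristically, dragging a particle at speed $v$ requires power $v^2$, and the potential supplies at most $h$. Thus (4) is the time needed to carry the Gaussian mass at radius $R$ far enough to dominate the moments.

We say that (3) is *valid on* $[0,T)$ if, on this interval, $X$ does not explode, $\mathrm{KL}(q_t|p_t)$ is finite and locally absolutely continuous, both integrands in (3) are integrable on $[0,T']\times\mathbb R^d$ for each $T'<T$, and (3) holds for almost every $t$.

We say that a path *blows up after time* $T$ if it has the following properties:

- it satisfies Assumption 1, with $q_0=p_0=\gamma$ and a drift that is $C^\infty$ in $(t,x)$;
- $p_t\le2\gamma$ and $|\partial_t\log p_t(x)|\le h(|x|)$ for all $t,x$, and $X$ never explodes;
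- for every $t>T$, we have $\mathrm{KL}(q_t|p_t)=\infty$ and $\mathbb E|X_t|^\delta=\infty$ for all $\delta>0$.

**Theorem 1.** *Let $d\ge1$.*

*(i) Under Assumption 1, identity (3) is valid on $[0,T_h)$, and all moments of $X_t$ are finite there.*

*(ii) If $T_h<\infty$, there is a path that blows up after time $T_h$.*

Call a path *$\varepsilon$-Gaussian* if $|\log(p_t/\gamma)|\le\varepsilon$ and $|\partial_t\log p_t(x)|\le h(|x|)$ for all $t,x$. By [8], such targets satisfy a log-Sobolev inequality with at most $e^{2\varepsilon}$ times the Gaussian constant.

**Theorem 2.** *Let $d\ge1$ and $0<\varepsilon\le1$.*

*(i) For every $\varepsilon$-Gaussian path satisfying Assumption 1, identity (3) is valid on $[0,\frac1{100}\varepsilon^{-3/2}T_h)$, and all moments of $X_t$ are finite there.*

*(ii) If $T_h<\infty$, there is an $\varepsilon$-Gaussian path that blows up after time $13\,\varepsilon^{-3/2}T_h$.*

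*(iii) If $T_h<T<\infty$, there is a path that blows up after time $T$ and is $\varepsilon'$-Gaussian for some $\varepsilon'<\infty$.*

To identify the critical growth, let $\Lambda=1$ on $[0,1]$ and $\Lambda(r)=r\Lambda(\log r)$ for $r>1$. Thus $\Lambda(r)=r\log r\log\log r\cdots$, where the product runs over all factors exceeding one.

**Corollary 3.** *If $h/\Lambda^2\to c\in[0,\infty]$, then $T_h=c^{-1/2}$.*

*Proof.* Since $\Lambda(e^R)=e^R\Lambda(R)$, the function $R\mapsto\int_R^{e^R}\mathrm dr/\Lambda$ has derivative zero. It equals $1$ at $R=0$. Also $\int_R^{R^2}\mathrm dr/\Lambda\le\log2/\log\log R$ for large $R$. Hence $\int_R^{\exp(R^2)}\mathrm dr/\Lambda\to1$. ∎

The choice $h=c\Lambda^2$ is admissible, because induction gives $\Lambda(s)\le e^s$ and so $\Lambda(r)\le r^2$ for $r\ge1$. Any finite truncation of this product gives (3) for all times, and so in particular does the quadratic bound of [6, 7]. At the other end, if $h/\Lambda^2\to\infty$, the divergence can be infinite at every positive time while $p_t/\gamma$ stays uniformly as close to $1$ as we wish.

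The examples are necessarily neither uniformly Lipschitz nor uniformly dissipative, since either property keeps all moments finite. Theorem 2 shows that a uniform log-Sobolev inequality is no substitute for them.

The positive parts use the exponential weights of Davies [3] with a time-dependent Lebesgue exponent, a device going back to Gross [5]. Here the exponent decreases towards $1$. The relation between speed and dissipation is familiar in stochastic thermodynamics [4]. The examples use the stochastic Stokes drift of a travelling periodic potential, whose mean speed is classical [10, 15, 11]. Related ballistic examples for time-dependent conductances appear in [9]. The first step below is a routine renormalization argument. Our contribution is the pair of matching bounds on the life span.

*Proof of Theorems 1 and 2.* Put $\Phi(r)=\int_0^rh^{-1/2}$. Superquadratic growth gives $\Phi(cR)-\Phi(R)\to0$ for every $c>0$. Therefore
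$$\liminf_{R\to\infty}\big(\Phi(e^{\delta R^2})-\Phi(cR)\big)=T_h\qquad\text{for all }c,\delta>0.\tag{5}$$

**Reduction to a moment bound.** Suppose that $X$ does not explode on $[0,T]$ and that $\sup_{t\le T}\mathbb Eh(|X_t|)<\infty$. With $u=q/p$, we claim that for $t\le T$
$$\mathrm{KL}(q_t|p_t)+\int_0^t\!\!\int q|\nabla\log u|^2+\int_0^t\!\!\int q(\partial_tV)_-=\mathrm{KL}(q_0|p_0)+\int_0^t\!\!\int q(\partial_tV)_+.\tag{6}$$
The right-hand side is finite by Assumption 1, so (6) implies that (3) is valid on $[0,T)$.

For $0<\sigma<1$ let
$$L=\log\frac1\sigma,\qquad\Psi(s)=\int_0^s\log\frac{y+\sigma}{1+\sigma y}\,\mathrm dy,\qquad G(s)=s\Psi'(s)-\Psi(s)=\int_0^sy\Psi''(y)\,\mathrm dy.$$
Then
$$\Psi''(s)=\frac{1-\sigma^2}{(s+\sigma)(1+\sigma s)},\qquad|\Psi'|\le L,\qquad 0\le G(s)\le s.$$
Also $L-\Psi'(s)\le\sigma^{-1}(s+\sigma)^{-1}$, so $(L-\Psi')^2\le C_\sigma\Psi''$. The chain rule gives
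$$\partial_t\big(p\Psi(u)-Lq\big)=(\Psi'(u)-L)\,\nabla\cdot(p\nabla u)+pG(u)\,\partial_tV.$$
Choose compactly supported cutoffs $0\le\zeta_n\uparrow1$ with $|\nabla\zeta_n|\le1/n$. Multiply by $\zeta_n^2$ and integrate over $(t_0,t)\times\mathbb R^d$, where $t_0>0$. With $D_n=\iint\zeta_n^2p\Psi''(u)|\nabla u|^2$ we obtain
$$\Big[\int\zeta_n^2\big(p\Psi(u)-Lq\big)\Big]_{t_0}^t+D_n=\iint\zeta_n^2pG(u)\partial_tV+2\iint\zeta_n(L-\Psi'(u))\,p\nabla u\cdot\nabla\zeta_n.$$
The bracket is bounded by $4L$ in absolute value. The first term on the right is at most $\iint q(\partial_tV)_+$. The last term is at most $2(C_\sigma TD_n)^{1/2}/n$ in absolute value. Hence $D_n$ is bounded and the last term tends to zero.

Move the contribution of $(\partial_tV)_-$ to the left, then let $n\to\infty$ and $t_0\downarrow0$. Since $p_t$ and $q_t$ have mass one, the bracket becomes $[\int p(\Psi(u)-\Psi(1))]_0^t$. As $\sigma\downarrow0$,
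$$\Psi''(s)\uparrow1/s,\qquad G(s)\uparrow s,\qquad 0\le\Psi(s)-\Psi(1)\uparrow s\log s-s+1.$$
Monotone convergence proves (6).

**A moving barrier.** We treat the two positive statements together.

- For general paths, fix $\eta\in(0,\frac12]$ and put $\lambda=1+3\eta$.
- For $\varepsilon$-Gaussian paths, put $\eta=\varepsilon$ and $\lambda=100\,\varepsilon^{3/2}$.

By convolution, choose a smooth nondecreasing $H$ with $h(r+1)\le H(r)\le h(r+2)$. Define
$$\rho'=\lambda v,\qquad v=\sqrt{H(\rho)},\qquad\rho(0)=R,\qquad\theta=aR/4.$$
Then $v$ is nondecreasing, and $v/\rho\to\infty$ uniformly in $t$ as $R\to\infty$. We shall prove that there are $C$ and $R_0$ such that
$$\mathbb P(|X_t|\ge\rho(t))\le Ce^{-aR^2/8}\qquad\text{whenever }R\ge R_0\text{ and }\rho(t)<\infty.\tag{7}$$

This implies part (i) of both theorems. Indeed, $\Phi(\rho(t)+2)\le\Phi(R+2)+\lambda t$. If $\lambda T<T_h$ and $\delta>0$, then (5) gives $\rho(T)\le e^{\delta R^2}$ for all large $R$. By (7),
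$$\sup_{t\le T}\mathbb P(|X_t|\ge r)\le Cr^{-a/(8\delta)}\qquad\text{for all large }r.$$
Since $\delta$ is arbitrary, there is no explosion and every moment is bounded on $[0,T]$. As $h$ grows at most polynomially, (6) applies. For general paths we finally let $\eta\downarrow0$.

**A weighted norm.** To prove (7), fix $T$ with $\rho(T)<\infty$ and a radius $n>\rho(T)+2$. Let $\tilde q$ solve (2) on $B=B_n(0)$ with
$$K=2h(n+1)\,\mathbf 1_{\{|x|>\rho(t)\}}.$$
From now on $u=\tilde q/p$, extended by zero outside $B$, and $\xi(x)=(1+|x|^2)^{1/2}$.

Below we choose a smooth nonincreasing $\beta(t)\in(0,1]$ and a $C^1$ function $S(t,x)\in[-2,0]$. Put $\alpha=1+\beta$ and
$$\nu=pe^{S}\,\mathrm dx,\qquad f=ue^{\theta\xi-S},\qquad N(t)=\|f\|_{L^\alpha(\nu)},\qquad\omega=pu^\alpha e^{\alpha\theta\xi-\beta S}.$$
Thus $N^\alpha=\int\omega$. We write $\langle\cdot\rangle$ for the average with respect to $\omega\,\mathrm dx/\int\omega$, and set $g=\langle|\nabla\log u|^2\rangle^{1/2}$.

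Since $\nu$ has mass at most one, the $L^\alpha(\nu)$ norm is nondecreasing in $\alpha$. The term of $N'$ containing $\alpha'$ is therefore nonpositive. With $\alpha$ frozen,
$$\partial_t\omega=\alpha u^\beta e^{\alpha\theta\xi-\beta S}\,\partial_t\tilde q+\beta\omega\,\partial_t(V-S).$$
Insert (2) and integrate by parts. For almost every $t$,
$$\frac{N'}N\le-\beta g^2-\alpha\theta\langle\nabla\log u\cdot\nabla\xi\rangle+\beta\langle\nabla\log u\cdot\nabla S\rangle+\Big\langle\frac\beta\alpha\,\partial_t(V-S)-K\Big\rangle.\tag{8}$$
To justify this at $\partial B$, replace $u^\beta$ by $(u+\sigma)^\beta-\sigma^\beta$ and let $\sigma\downarrow0$. Monotone convergence then also shows that $g<\infty$.

The next two steps show that, for large $R$,
$$\frac{N'}N+\eta\theta g\le\theta\rho'+C_d\,\theta\,\frac{v'}{v^2},\tag{9}$$
where $C_d$ depends only on $d$.

**Growth of $N$ for general paths.** Take $S=0$ and $\beta=\theta/(2v)$, with $R$ so large that $\beta\le\eta$. The choice of $K$ gives $\frac\beta\alpha\partial_tV-K\le\beta v^2$ throughout $B$. Hence (8) yields
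$$\frac{N'}N+\eta\theta g\le\theta\Big(-\frac{g^2}{2v}+(1+2\eta)g+\frac v2\Big)\le\theta v\,\frac{(1+2\eta)^2+1}2\le\theta\rho'.$$

**Growth of $N$ for $\varepsilon$-Gaussian paths.** Write $p=\gamma e^{-U}$, so that $|U|\le\varepsilon$ and $\partial_tU=\partial_tV$. Let $\varphi(y)=\prod_i\cos^2(\pi y_i/2)$ on $[-1,1]^d$ and $\varphi=0$ elsewhere. This even probability density has covariance at most $I$ and Fisher information matrix $\pi^2I$. By Cauchy–Schwarz, every unit vector $e$ satisfies
$$\int|e\cdot y|\,\varphi(y)\,\mathrm dy\le1,\qquad\int|e\cdot\nabla\varphi|\,\mathrm dy\le\pi.\tag{10}$$
With $\varphi_\ell=\ell^{-d}\varphi(\cdot/\ell)$, choose
$$\beta=\frac{\theta\sqrt\varepsilon}v,\qquad\ell=\frac{\sqrt\varepsilon}v,\qquad S=U*\varphi_\ell-\varepsilon.$$
Take $R$ so large that $\beta\le1$, $\sqrt d\,\ell\le1$ and $\theta+\rho+d+2\le\varepsilon^{3/2}v$ at all times. From (10) and $\|\partial_\ell\varphi_\ell\|_1\le C_d/\ell$ we get
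$$|\nabla S|\le\pi\sqrt\varepsilon\,v,\qquad|\partial_tS-(\partial_tU)*\varphi_\ell|\le C_d\,v'/v.\tag{11}$$
We compare $\omega$ with $\omega_0=\gamma u^\alpha e^{\alpha\theta\xi}=\omega e^{U+\beta S}$. Since $-3\varepsilon\le U+\beta S\le\varepsilon$, we have $|\omega_0-\omega|\le3\varepsilon\omega$ and $\omega_0\le3\omega$.

For the second term of (8), integration by parts gives
$$-\alpha\int\omega_0\nabla\log u\cdot\nabla\xi=\int\omega_0\big(\alpha\theta|\nabla\xi|^2-x\cdot\nabla\xi+\Delta\xi\big)\le3(2\theta+d)\int\omega.$$
Replacing $\omega_0$ by $\omega$, we obtain
$$-\alpha\theta\langle\nabla\log u\cdot\nabla\xi\rangle\le6\theta\big(\varepsilon g+\varepsilon^{3/2}v\big).\tag{12}$$

For the last term of (8), let $F=\partial_tU\,\mathbf 1_{\{|x|\le\rho+1\}}$, so that $|F|\le v^2$. The functions $\partial_tU-(\partial_tU)*\varphi_\ell$ and $F-F*\varphi_\ell$ agree on $\{|x|\le\rho\}$ and differ by at most $K$ in the rest of $B$. By (10) and $\nabla\omega_0=\omega_0(\alpha\nabla\log u+\alpha\theta\nabla\xi-x)$,
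$$\int\omega_0(F-F*\varphi_\ell)=\int F(\omega_0-\omega_0*\varphi_\ell)\le v^2\ell\int_{|x|\le\rho+2}|\nabla\omega_0|\le6v^2\ell\,\big(g+\varepsilon^{3/2}v\big)\int\omega.$$
Replacing $\omega_0$ by $\omega$ on the left costs at most $6\varepsilon v^2\int\omega$. Together with (11), this gives
$$\Big\langle\frac\beta\alpha\,\partial_t(V-S)-K\Big\rangle\le\beta\Big(6\sqrt\varepsilon\,vg+12\varepsilon v^2+C_d\frac{v'}v\Big).\tag{13}$$
Insert (11)–(13) into (8) and write $g=\sqrt\varepsilon\,vy$. The result is
$$\frac{N'}N+\varepsilon\theta g\le\theta\varepsilon^{3/2}v\big(-y^2+(13+\pi)y+18\big)+C_d\,\theta\,\frac{v'}{v^2}.$$
The polynomial in $y$ is less than $100$, which proves (9).

**Mass crossing the barrier.** Increase $R$ so that $C_d\theta/v(0)\le1$ and $\beta(0)M\le a/2$. By (9), the function
$$E=N\exp\Big(-\theta\rho-C_d\theta\Big(\frac1{v(0)}-\frac1v\Big)\Big)$$
satisfies $E'\le-\eta\theta gE$. Consequently,
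$$\eta\theta\int_0^TgNe^{-\theta\rho}\,\mathrm dt\le e^{1-\theta R}N(0).\tag{14}$$
Let $\zeta=\min\{1,\theta(\rho-\xi)_+\}$. Then $\partial_t\zeta\ge0$, $K\zeta=0$, and $|\nabla\zeta|\le\theta e^{1+\theta(\xi-\rho)}$. Using (2), Hölder's inequality and $\alpha\le2$, we find
$$\frac{\mathrm d}{\mathrm dt}\int\tilde q\zeta\ge-\theta e^{1-\theta\rho}\int f|\nabla\log u|\,\mathrm d\nu\ge-\theta e^{1-\theta\rho}Ng.$$
We also have $\tilde q\le q$ and $1-\zeta_0\le e^{1+\theta(\xi-R)}$. With (14), it follows that for $t\le T$
$$\mathbb P(|X_t|\ge\rho(t))\le1-\int\tilde q_t\zeta_t\le e^{1-\theta R}\int q_0e^{\theta\xi}+\frac{e^{2-\theta R}}\eta\,N(0).$$
Finally, Assumption 1 and $2\theta\xi\le a\xi^2/2+2\theta^2/a$ give
$$N(0)^{\alpha(0)}\le e^2\int q_0\,e^{\beta(0)M\xi^2+2\theta\xi}\le e^{2+2\theta^2/a}\int q_0e^{a\xi^2}.$$
The right-hand side is at least one, so it bounds $N(0)$. It also bounds $\int q_0e^{\theta\xi}$. Since $2\theta^2/a-\theta R=-aR^2/8$, this proves (7), and with it part (i) of both theorems.

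**Travelling waves.** We turn to the examples and assume $T_h<\infty$. A *profile* is a smooth, nonconstant, periodic function $\psi\ge0$ on $\mathbb R$. Given a profile, put
$$w(z)=\int_0^\infty e^{-y+\psi(z)-\psi(z+y)}\,\mathrm dy.$$
This function is periodic and solves $w'=(1+\psi')w-1$. Its mean $\bar w$ exceeds $1$ by Jensen's inequality. Set
$$b=1-1/\bar w,\qquad m=\max|\psi'|,\qquad\kappa(\psi)=b/\sqrt m.$$
Let $\chi$ be a primitive of $w/\bar w-1$. Then $\chi$ is periodic and
$$\chi''-\chi'-\psi'(1+\chi')=b.\tag{15}$$

**Transport across one annulus.** Fix a profile $\psi$, a time $T>T_h/\kappa(\psi)$ and an integer $n\ge1$. Write
$$r=e^{nR^2},\qquad A=\{R/2<|x|<4r\}.$$
We claim that for arbitrarily large $R$ there is $U\in C_c^\infty((0,T)\times A)$ with the following properties. First, $0\le U\le\max\psi$ and $|\partial_tU|\le h(|x|)-1$ on $A$. Second, if $q_0=\gamma$ and the drift of (1) equals $-x-\nabla U$ on $[0,\infty)\times A$, then
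$$\mathbb P\big(|X_t|\ge\sqrt r\ \text{ for all }t\in[T,T+n]\big)\ge e^{-R^2}.\tag{16}$$

Choose $\eta\in(0,\frac1{10})$ with $(1+\eta)^3T_h<(1-\eta)\kappa(\psi)T$. By (5), we may let $R\to\infty$ along a sequence for which $\Phi(r)-\Phi(R/2)\to T_h$. Put $s_j=(1+\eta)^jR$ for $j\in\mathbb Z$, and let $J$ be the first index with $s_J\ge r$. For $0\le j<J$ define
$$k_j=(1-\eta)\sqrt{h(s_{j-2})/m},\qquad t_0=0,\qquad t_{j+1}-t_j=\frac{s_{j+1}-s_j}{bk_j}.$$
Since $s_{j+1}-s_j=(1+\eta)^3(s_{j-2}-s_{j-3})$ and $h$ is nondecreasing,
$$t_J\le\frac{(1+\eta)^3}{(1-\eta)\kappa(\psi)}\big(\Phi(r)-\Phi(R/2)\big)<T$$
for large $R$ in the sequence.

Choose smooth cutoffs with values in $[0,1]$ as follows.

- The function $\zeta_j$ equals $1$ on $[s_{j-1},s_{j+2}]$ and is supported in $[s_{j-2},s_{j+3}]$.
- The function $\sigma_j$ equals $1$ on $[t_j+1/k_j,\,t_{j+1}-1/k_j]$, has compact support in $(t_j,t_{j+1})$, and satisfies $|\sigma_j'|\le2k_j$.

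Define
$$U_t(x)=\sum_{j=0}^{J-1}\sigma_j(t)\,\zeta_j(|x|)\,\psi(k_j|x|-k_j^2t).$$
At most one summand is nonzero at any time. On the support of the $j$th summand, for large $R$,
$$|\partial_tU|\le mk_j^2+2k_j\max\psi\le h(s_{j-2})-1\le h(|x|)-1.$$

To prove (16), condition on $R\le|X_0|\le R+1$. Let $s(t)$ be the piecewise linear function with $s(t_j)=s_j$, so that $s'=bk_j$ on $(t_j,t_{j+1})$. Put $Y=|X|$, and let $\tau$ be the minimum of $t_J$ and the first time at which $|Y_t-s(t)|\ge\eta s(t)/2$. For $t\in[t_j,t_{j+1}]$ with $t\le\tau$ we have $Y_t\in[s_{j-1},s_{j+2}]$. With $z_t=k_jY_t-k_j^2t$, it follows that
$$\mathrm dY=\Big(-\sigma_jk_j\psi'(z)-Y+\frac{d-1}Y\Big)\mathrm dt+\sqrt2\,\frac X{|X|}\cdot\mathrm dW.$$

Consider the corrected process $\hat Y=Y+\sigma_j\chi(z)/k_j$, which is continuous across the times $t_j$. By Itô's formula,
$$\mathrm d\hat Y=(1+\sigma_j\chi'(z))\,\mathrm dY+\Big(\sigma_jk_j(\chi''-\chi')(z)+\frac{\sigma_j'}{k_j}\chi(z)\Big)\mathrm dt.$$
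By (15), its drift is $bk_j+O(s_j)$ when $\sigma_j=1$. During the remaining time, which is at most $2/k_j$ in each interval, the drift is $bk_j+O(k_j+s_j)$. The martingale part $\mathcal M$ has quadratic variation at most $Ct$. These constants depend only on $\psi$ and $d$. Hence, for $t\in[t_j,t_{j+1}]$ with $t\le\tau$,
$$|Y_t-s(t)|\le C(j+1)+C\sum_{i=0}^js_i(t_{i+1}-t_i)+|\mathcal M_t|.\tag{17}$$

We have $j+1\le s_j/(\eta R)$, and the sum is at most $s_{j+1}\sup_is_i/(bk_i)$. Since $h$ is superquadratic, both are $o(s_j)$ as $R\to\infty$, uniformly in $j$. By Doob's inequality, $\sup_{t\le\tau}|\mathcal M_t|\le\eta R/4$ with conditional probability tending to one. On this event the right-hand side of (17) is less than $\eta s(t)/2$. Therefore $\tau=t_J$ and $r/2\le|X_{t_J}|\le2r$.

After $t_J$, and for as long as $X$ remains in $A$,
$$X_t=e^{-(t-t_J)}X_{t_J}+\sqrt2\int_{t_J}^te^{-(t-t')}\,\mathrm dW_{t'}.$$
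With probability tending to one, the last term has norm at most $R$ up to time $T+n$. For large $R$ the process then stays in $A$ and satisfies $|X_t|\ge e^{-T-n}r/2-R\ge\sqrt r$. The event on which we conditioned has probability at least $2e^{-R^2}$ for large $R$. This proves (16).

**Construction of the path.** Let $\psi_n$ be profiles with $\kappa(\psi_n)\to\kappa_*>0$, and put $T_n=T_h/\kappa(\psi_n)+1/n$. The preceding step, applied to $(\psi_n,T_n,n)$, gives radii $R_n,r_n$ and potentials $U^n$. We choose the radii so large that $R_1\ge d$, $R_{n+1}/2\ge4r_n+n$, and
$$\int_{|x|>R_1/2}\big(1+h(|x|)\big)\gamma\,\mathrm dx\le\tfrac12\min\{1,h(0)\}.$$
Set
$$U=\sum_nU^n,\qquad Z_t=\int\gamma e^{-U_t}\,\mathrm dx,\qquad p_t=\gamma e^{-U_t}/Z_t,\qquad q_0=\gamma.$$
The sum is locally finite, so the drift is smooth. We have $p_0=\gamma$ and $\frac12\le Z_t\le1$, whence $p_t\le2\gamma$. By dominated convergence, $Z$ is $C^1$ with $|Z'/Z|\le\min\{1,h(0)\}$. Thus $|\partial_t\log p_t|\le h(|x|)$, and Assumption 1 holds. Moreover, if $\psi_n\le\varepsilon$ for all $n$, then $0\le U\le\varepsilon$ and $-\varepsilon\le\log Z\le0$, so the path is $\varepsilon$-Gaussian.

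The process does not explode. In the gap $\{4r_n<|x|<4r_n+n\}$ the drift of $|X|$ is nonpositive. An outward crossing of this gap therefore requires an increment of at least $n$ of $\sqrt2\int(X/|X|)\cdot\mathrm dW$. This local martingale has quadratic variation at most $2t$, so it is almost surely bounded up to a finite explosion time. Explosion would require crossing all but finitely many gaps, which is impossible.

Now let $t>T_h/\kappa_*$ and $\delta>0$. Then $t\in[T_n,T_n+n]$ for all large $n$, and (16) gives
$$\mathbb E|X_t|^\delta\ge\exp\big((n\delta/2-1)R_n^2\big)\longrightarrow\infty.$$
The entropy inequality
$$\tfrac14\mathbb E|X_t|^2\le\mathrm{KL}(q_t|p_t)+\log\int e^{|x|^2/4}p_t\,\mathrm dx$$
and $p_t\le2\gamma$ imply that $\mathrm{KL}(q_t|p_t)=\infty$. Hence the path blows up after time $T_h/\kappa_*$.

**Choice of the profiles.** Let $\psi_1$ be a $3$-periodic profile with $|\psi_1'|\le1$ everywhere and $\psi_1'=-1$ on $[0,1]$. For $\psi_n(z)=n\psi_1(z/n)$ we have $m=1$ and $w(z)\ge n-z$ on $[0,n]$. Thus $\bar w\ge n/6$ and $\kappa(\psi_n)\to1$. This proves Theorem 1(ii). Using one fixed profile $\psi_{n_0}$ in every annulus, with $n_0$ large, proves Theorem 2(iii).

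For Theorem 2(ii), use $\psi(z)=\frac\varepsilon2(1+\sin z)$ in every annulus. Then $m=\varepsilon/2$ and $\psi(z)-\psi(z+y)=-\varepsilon\sin(y/2)\cos(z+y/2)$. Averaging over $z$ gives
$$\bar w\ge1+\frac{\varepsilon^2}4\int_0^\infty e^{-y}\sin^2(y/2)\,\mathrm dy=1+\frac{\varepsilon^2}{16}.$$
Hence $b\ge\varepsilon^2/17$ and $\kappa(\psi)\ge\sqrt2\,\varepsilon^{3/2}/17\ge\varepsilon^{3/2}/13$. ∎
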